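# High SNR Consistent Compressive Sensing From Any Algebraic Noiseless Decoder, Without Signal and Noise Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A support recovery technique is high SNR consistent (HSC) if its error probability vanishes with the noise level. Kallummil and Kalyani showed that orthogonal matching pursuit (OMP) can be made HSC without knowing the noise variance or the sparsity $k_0$, provided that the noise is white Gaussian and the restricted isometry constant satisfies $\delta_{k_0+1}<1/\sqrt{k_0+1}$. This article removes the restriction to OMP, the matrix condition and the Gaussian assumption. Every algorithm built from arithmetic, square roots and comparisons can be made HSC, at every signal that it recovers without noise, by running it twice. No stability property is required. The noise may have any unknown distribution that gives probability zero to the span of the active columns. This yields polynomial time HSC from $O(k_0\log(ep/k_0))$ Gaussian measurements, and from $2k_0$ Vandermonde measurements. We also prove a converse: for every distribution of nonzero noise, the worst case error floor of our technique is within a factor $9/2$ of the best attainable when that distribution is known. A second technique adds an explicit finite SNR guarantee.

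## I. Introduction

We study the regression model

$$y=X\beta+w, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ is known, has nonzero columns, and $n<p$. The task is to find the support $\mathcal S=\{j:\beta_j\ne0\}$, whose size $k_0$ satisfies $1\le k_0<n$. Unless stated otherwise, $w=\sigma z$, where $\sigma>0$ and the law of the random vector $z$ does not depend on $\sigma$. The values of $k_0$ and $\sigma$ and the law of $z$ are all unknown. We assume no independence, symmetry, moments or density for $z$.

### A. Notations used

For $\mathcal J\subseteq\{1,\dots,p\}$, let $V_{\mathcal J}$ be the span of the columns of the submatrix $X_{\mathcal J}$, and let $P_{\mathcal J}$ be the orthogonal projection onto it. Put
$$R(\mathcal J)=\|(I-P_{\mathcal J})y\|^2,\qquad y_0=X\beta,\qquad \beta_{\min}=\min_{j\in\mathcal S}|\beta_j|,\qquad \beta_{\max}=\max_j|\beta_j|.$$
Norms are Euclidean and logarithms are natural. The restricted isometry constant $\delta_k$ is the least $\delta$ with $\big|\|Xx\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $k$-sparse $x$. The least size of a linearly dependent set of columns is $\operatorname{spark}(X)$. We call $\mathcal S$ *identifiable* if $y_0\notin V_{\mathcal J}$ for every $\mathcal J\ne\mathcal S$ with $|\mathcal J|\le k_0$.

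### B. High SNR consistency in linear regression

Let $PE=\mathbb P(\hat{\mathcal S}\ne\mathcal S)$ be the error probability of an estimate $\hat{\mathcal S}$.

**Definition 1.** The estimate is HSC at $\beta$ if $PE\to0$ as $\sigma\to0$.

The earlier results described here all assume white Gaussian noise. When $\sigma$ is known, OMP and the LASSO are HSC under suitable matrix conditions if their thresholds tend to zero more slowly than $\sigma$ [2]. For unknown $\sigma$ and $k_0$, Kallummil and Kalyani [1] proposed residual ratio minimization (RRM). It stops OMP at the iteration with the smallest ratio of successive residual norms. Their main result is that RRM and an adaptive thresholding variant are HSC when $\delta_{k_0+1}<1/\sqrt{k_0+1}$; see also [3]. The proof needs a nested sequence of supports whose first $k_0$ selections are all correct. They ask for an extension to non-monotonic algorithms.

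Generalized residual ratio thresholding [4] later treated non-monotonic algorithms, but it bounds the limiting error by a user parameter $\alpha>0$ instead of zero. The criteria EFIC [5] and $\mathrm{EBIC}_R$ [6] are HSC under sparse eigenvalue conditions, given a list of candidates that contains $\mathcal S$.

### C. Contribution of this article

We show that HSC without signal and noise statistics requires nothing of an algorithm beyond noiseless success.

1. **A general reduction (Theorem 1).** Two runs of any algebraic noiseless decoder, and one least squares fit, recover $\mathcal S$ for every noise direction $z\notin V_{\mathcal S}$ and all small $\sigma$. In Gaussian noise, $PE$ decays faster than every power of $\sigma$. This covers every instance treated in [1], as well as non-monotonic and unstable algorithms.
2. **A converse (Theorem 2).** Over the class of $K$-sparse signals, noiseless identifiability and our noise condition are both necessary, even when the noise law is known. When the noise condition fails, our error floor is optimal up to an absolute constant.
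3. **A finite SNR version (Theorem 3).** With $O(\log(1/\sigma))$ runs, one keeps HSC and competes with a decoder whose tolerance is tuned by an oracle.

### D. Organization of this article

Section II defines decoders and collects known results. Section III presents the techniques and their guarantees. Section IV concludes, and the appendices contain the proofs.

## II. Support recovery in the absence of noise

A function is *semialgebraic* if its graph is a finite Boolean combination of sets given by polynomial inequalities.

**Definition 2.** A *decoder* $A$ is a finite rooted tree. Each internal node carries a semialgebraic *test* $f:\mathbb R^n\to\mathbb R$ and has three children, marked $-$, $0$ and $+$. Each leaf carries a subset of $\{1,\dots,p\}$.

The *run with tolerance* $\tau\ge0$ starts at the root. It moves to child $0$ if $|f(y)|\le\tau$, and otherwise follows the sign of $f(y)$. The label of its final leaf is $A_\tau(y)$.

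We say that $A$ *recovers* $\beta$ if $A_0(y_0)=\mathcal S$ and every test met in that run is continuous at $y_0$.

**Remark 1.** Take any program that uses real constants and $+,-,\times,\div,\sqrt{\ \cdot\ }$, and branches on signs. Adopt the conventions $x/0=0$ and $\sqrt x=\sqrt{|x|}$. Stop it after a fixed number $L$ of steps, returning $\emptyset$ if it has not halted. Unrolling the program gives a decoder, and any run costs $O(L)$ operations. The tree is never constructed. Continuity is automatic if the noiseless run does not divide by zero. The budget $L$ need not reflect $k_0$: for OMP, one can allow $n$ iterations.

**Lemma 1.** Apply OMP to $y_0$.

1. If $\delta_{k_0+1}<1/\sqrt{k_0+1}$, it selects $\mathcal S$ in $k_0$ iterations [7].
2. If $\delta_{13k_0}<1/6$, its residual vanishes within $12k_0$ iterations ([8, Theorem 6.25], following Zhang [9]).

Semialgebraic functions are closed under composition, under definition by finitely many semialgebraic cases, and under finite-valued suprema over semialgebraic families [10, Chapter 2]. We need three more standard facts.

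**Lemma 2.**

1. If $h:(0,\epsilon)\to\mathbb R$ is semialgebraic, then either $h$ vanishes near $0$, or $h(t)/t^r$ has a finite nonzero limit as $t\downarrow0$ for some rational $r$ [11].
2. If $f:\mathbb R^n\to\mathbb R$ is semialgebraic, then $Q(y,f(y))\equiv0$ for some nonzero polynomial $Q$ [10, Chapter 2].
3. If $q$ is a nonzero polynomial of degree at most $d$, where $d\ge1$, and $B$ is a ball, then $\operatorname{vol}\{y\in B:|q(y)|\le\epsilon\}\le C_{q,B}\,\epsilon^{1/d}$ for all $\epsilon>0$ [12].

## III. Tolerance based techniques

Suppose that $A$ recovers $\beta$, and let $f_1,\dots,f_M$ be the tests in its noiseless run. Define the margin and the perturbation

$$b=\min\{|f_i(y_0)|:f_i(y_0)\ne0\},\qquad a(w)=\max_i|f_i(y_0+w)-f_i(y_0)|. \tag{2}$$

An empty minimum is taken as $1$ and an empty maximum as $0$. A good tolerance lies above $a(w)$ and well below $b$. Neither quantity is observable, and a run on noisy data may return a set unrelated to $\mathcal S$.

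### A. Two pass thresholding (TPT)

Even a failed run carries information about the noise level. For small noise, the first test at which it leaves the noiseless path is one that should have been zero. That test has a small nonzero value. We cannot tell which test it is, so we take the smallest nonzero test value of the whole run. This minimum may be far below the noise level, but only polynomially so, and a logarithm compensates for the loss.

**Table I. Two pass thresholding.**

| Step | Operation |
|---|---|
| 1 | Run $A$ with tolerance $0$. Let $\mathcal J=A_0(y)$. |
| 2 | Let $v=v(y)$ be the smallest **nonzero** number among $1/e$, $\sqrt{R(\mathcal J)}$ and the magnitudes of the tests met in Step 1. |
| 3 | Return $\mathcal S_{TPT}=A_\tau(y)$, where $\tau=1/\log(1/v)$. |

**Lemma 3.** Suppose that $A$ recovers $\beta$.

1. If $a(w)\le\tau<b-a(w)$, then $A_\tau(y)=\mathcal S$.
2. If $a(w)<b$ and $w\notin V_{\mathcal S}$, then $v\le\max(a(w),\|w\|)$.

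*Proof.* See Appendix A.

The following is our main result.

**Theorem 1.** Let $X$ be arbitrary, and let $A$ be any decoder that recovers $\beta$.

1. For every $z\notin V_{\mathcal S}$, TPT returns $\mathcal S$ on $y_0+\sigma z$ for all sufficiently small $\sigma>0$. The same holds on $y_0+w(\sigma)$ for every semialgebraic curve $w(\sigma)\to0$ that avoids $V_{\mathcal S}$.
2. For every random vector $z$,
$$\limsup_{\sigma\to0}PE\le\mathbb P(z\in V_{\mathcal S}).$$
In particular, TPT is HSC whenever $\mathbb P(z\in V_{\mathcal S})=0$.
3. There are $c,t_0>0$, depending only on $(A,X,\beta)$, such that every noise vector $w$ with a density bounded by $D$ satisfies
$$PE\le\mathbb P(\|w\|>t)+D\exp(-t^{-c}),\qquad 0<t\le t_0.$$
For $w\sim\mathcal N(0,\sigma^2I)$, this gives $PE=O(\exp(-\sigma^{-c'}))$ for some $c'>0$.

*Proof.* See Appendix B.

**Corollary 1.** All conclusions of Theorem 1 hold in each of the following cases.

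1. $A$ is OMP, run until the residual vanishes (at most $n$ iterations) and followed by deletion of zero coefficients. Either $\delta_{k_0+1}<1/\sqrt{k_0+1}$ or $\delta_{13k_0}<1/6$.
2. $A$ solves basis pursuit by the simplex method with Bland's rule, and $\beta$ is the unique solution of $Xx=y_0$ with least $\ell_1$ norm.
3. $A$ is Prony's method, $X_{ij}=t_j^{i-1}$ for distinct real $t_j$, and $n\ge2k_0$.
4. $A$ is exhaustive search, and $\mathcal S$ is identifiable.

In cases 1 and 3, the number of operations is polynomial in $n$ and $p$.

*Proof.* See Appendix C.

**Remark 2.** When $p/n$ is large, the condition $\delta_{k_0+1}<1/\sqrt{k_0+1}$ forces $n$ to be at least of order $k_0^2$ [8, Theorem 6.8]. A matrix with independent $\mathcal N(0,1/n)$ entries satisfies $\delta_{13k_0}<1/6$ with high probability once $n\ge Ck_0\log(ep/k_0)$ [8, Chapter 9]. Case 3 uses the fewest measurements possible for recovering all $k_0$-sparse signals.

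**Remark 3.** Theorem 1 applies to subspace pursuit, CoSaMP and the LASSO homotopy on every instance where the noiseless program halts within its budget with the true support. Part 1 is deterministic, so $(X,\beta,z)$ may also have any joint law. In that case,
$$\limsup_{\sigma\to0}PE\le\mathbb P(A\text{ does not recover }\beta)+\mathbb P(z\in V_{\mathcal S}).$$

**Remark 4.** RRM itself does not satisfy part 1. Let $X=[I_n,H_n]$, where $H_n$ is an orthonormal Hadamard matrix and $n\ge4$. Let $\beta$ be the first unit vector, and take
$$w=(\sigma^3g_1,\ \sigma g_2,\ \sigma^3g_3,\dots,\sigma^3g_n)^T$$
with independent standard Gaussian $g_i$. Almost surely, for small $\sigma$, OMP selects column 1 and then column 2. The first two residual ratios are of orders $\sigma$ and $\sigma^2$. Hence RRM has $PE\to1$, whereas TPT has $PE\to0$.

### B. Necessity of the conditions

Fix $2\le K\le p$ and a noise law with $\mathbb P(z=0)=0$. Define the *error floor* of a rule, and the largest noise mass on a sparse subspace, by
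$$E=\sup_{1\le|\operatorname{supp}\beta|\le K}\ \limsup_{\sigma\to0}PE,\qquad \eta=\max_{|\mathcal J|=K}\mathbb P(z\in V_{\mathcal J}).$$
Let $E^*$ be the infimum of $E$ over all Borel measurable, possibly randomized rules. These rules may know $X$, $K$ and the law of $z$, but not $\sigma$. Their computation is unrestricted.

**Theorem 2.**

1. If $\operatorname{spark}(X)\le2K$, then $E^*\ge1/2$.
2. If $\operatorname{spark}(X)>2K$, then
$$\tfrac29\,\eta\le E^*\le\eta .$$
TPT has $E\le\eta$ with any decoder that recovers all nonzero $K$-sparse vectors.

Consequently, some rule is HSC at all nonzero $K$-sparse vectors if and only if $\operatorname{spark}(X)>2K$ and $\eta=0$.

*Proof.* See Appendix D.

### C. Tolerance sweeping (TS)

The guarantee for TPT may take effect only at very high SNR, because its tolerance shrinks slowly. More runs avoid this loss.

Form the list of all outputs $A_{2^i}(y)$, $i\in\mathbb Z$. Any other candidates, such as the OMP path, may be added. Discard each $\mathcal J$ with $R(\mathcal J)=0$ or $|\mathcal J|>k_{\max}$, where $k_{\max}$ is a fixed bound. Return $\emptyset$ if no candidate remains. Otherwise, let $\rho$ be the least $R(\mathcal J)$ in the remaining list $\mathcal L$, and return

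$$\mathcal S_{TS}\in\arg\min_{\mathcal J\in\mathcal L}\{n\log R(\mathcal J)+\lambda|\mathcal J|\},\qquad \lambda=32\log(2p)+\log\Big(1+\log\frac{\|y\|^2}{\rho}\Big). \tag{3}$$

All tolerances below $v$ give the same run. So do all tolerances above the largest test magnitude on the all-zero branch. By Lemma 2.1, for each fixed $z$ the list therefore takes $O(\log(1/\sigma))$ runs.

**Theorem 3.** Let $k_0\le k_{\max}$.

1. Suppose that $A$ recovers $\beta$ and $\mathcal S$ is identifiable. For every $z\notin V_{\mathcal S}$, TS returns $\mathcal S$ for all sufficiently small $\sigma$. Thus $\limsup_{\sigma\to0}PE\le\mathbb P(z\in V_{\mathcal S})$ for every noise law.
2. Let $w\sim\mathcal N(0,\sigma^2I)$ and $k_{\max}\le n/4$. Put $SNR=\|y_0\|^2/(n\sigma^2)$ and $\Lambda=34\log(2p)+\log(1+\log(1+SNR))$. If
$$(1-\delta_{3k_0})\beta_{\min}^2\ge16\,\sigma^2\Lambda\, e^{\Lambda k_0/n}, \tag{4}$$
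then
$$PE\le\mathbb P(\mathcal S\notin\mathcal L)+\frac2p+2e^{-n/3},\qquad\text{where}\quad \mathbb P(\mathcal S\notin\mathcal L)\le\inf_{i\in\mathbb Z}\mathbb P(A_{2^i}(y)\ne\mathcal S).$$

*Proof.* See Appendix E.

**Remark 5.** If the OMP path is in the list, $\mathbb P(\mathcal S\notin\mathcal L)$ is also at most the error of OMP with known $k_0$. When $\Lambda k_0\le n$ and $\delta_{3k_0}$ is bounded away from one, (4) asks that $\beta_{\min}/\sigma$ exceed a constant times $\sqrt{\log p+\log\log(e+SNR)}$. The guarantee for RRM in [1, Theorem 2] asks for at least $\sqrt n\,\beta_{\max}/\beta_{\min}$. The matrix hypotheses of these two finite SNR statements differ.

### D. TPT and TS algorithms: A discussion

**Remark 6 (related ideas).** Making an algebraic algorithm follow its exact path by treating small quantities as zero is the zero rewriting idea of Shirayanagi and Sweedler [13]. They use interval arithmetic with known error bounds, whereas TPT obtains its tolerance from an uncorrected run.

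Slowly vanishing thresholds come from [2], and adapting a threshold through the smallest observed statistic comes from [1]. Criterion (3) is an extended BIC [14] with an SNR dependent penalty, as in [5], [6]. Its Gaussian analysis uses the union bounds customary for such criteria.

In ill-posed inverse problems, rules that ignore the noise level are known to need restrictions on the noise [15]. Our condition $z\notin V_{\mathcal S}$ is analogous to the restriction in [16].

**Remark 7 (scope).** The results assume exact real arithmetic, and the threshold on $\sigma$ in Theorem 1 depends on $\beta$ and $z$. TPT is not claimed to be correct at $w=0$. No rule can be correct on all noiseless sparse inputs and also satisfy Theorem 1.1, since $y_0+\sigma X_j$ is itself a noiseless observation of a larger support when $j\notin\mathcal S$.

## IV. Conclusion

For algebraic algorithms, noiseless recovery implies high SNR consistency without knowledge of the sparsity, the noise level or the noise law. The cost is a second run and one least squares fit. The remaining condition on the noise is necessary, and the error floor when it fails is optimal up to a factor $9/2$. We have not determined the best such factor.

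## Appendix A: Proof of Lemma 3

Write $a=a(w)$. In both parts $a<b$. Hence, whenever $f_i(y_0)\ne0$, the value $f_i(y)$ has the same sign and magnitude at least $b-a$. Whenever $f_i(y_0)=0$, we have $|f_i(y)|\le a$.

If $a\le\tau<b-a$, induction along the noiseless path shows that the run with tolerance $\tau$ follows that path. This proves part 1.

For part 2, consider the run on $y$ with tolerance $0$. If it leaves the noiseless path, it first does so at a test with $f_i(y_0)=0\ne f_i(y)$. Then $v\le|f_i(y)|\le a$. Otherwise it returns $\mathcal S$. Since $w\notin V_{\mathcal S}$, the number $\sqrt{R(\mathcal S)}=\|(I-P_{\mathcal S})w\|$ is nonzero, and so $v\le\|w\|$. ∎

## Appendix B: Proof of Theorem 1

Let
$$\omega(t)=\sup_{\|w\|\le t}\max(a(w),\|w\|).$$
By continuity of the $f_i$ at $y_0$, $\omega$ is finite for small $t$ and tends to zero. It is also positive and semialgebraic. By Lemma 2.1, there are $\gamma>0$ and $t_1\in(0,1]$ such that
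$$\omega(t)\le t^\gamma<e^{-2/b},\qquad 0<t\le t_1.$$

**Claim.** If $w\notin V_{\mathcal S}$, $\|w\|\le t\le t_1$ and $v\ge\exp(-t^{-\gamma})$, then $\mathcal S_{TPT}=\mathcal S$.

Indeed, $a(w)\le t^\gamma<e^{-2/b}<b/2$. Lemma 3.2 gives $v<e^{-2/b}$, so $\tau<b/2<b-a(w)$. The assumed lower bound on $v$ gives $\tau\ge t^\gamma\ge a(w)$. Lemma 3.1 now proves the claim.

Next, partition $\mathbb R^n$ according to the leaf reached with tolerance $0$, and according to whether the corresponding residual vanishes. There are finitely many parts, and all are semialgebraic. On each part, $v$ is the minimum of a fixed finite family of positive semialgebraic functions. Thus $v:\mathbb R^n\to(0,1/e]$ is semialgebraic.

*Part 1.* The functions $\|w(\sigma)\|$ and $v(y_0+w(\sigma))$ are positive and semialgebraic, and the first tends to zero. By Lemma 2.1, there are $s,N>0$ such that, for small $\sigma$,
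$$\|w(\sigma)\|\le\sigma^s,\qquad v(y_0+w(\sigma))\ge\sigma^N.$$
Eventually $\sigma^N\ge\exp(-\sigma^{-s\gamma})$, so the claim applies with $t=\sigma^s$. The ray $w(\sigma)=\sigma z$ is a special case.

*Part 2.* By part 1, the upper limit of the error indicator is at most $\mathbf 1\{z\in V_{\mathcal S}\}$ for every $z$. Apply the reverse Fatou lemma along any sequence $\sigma\to0$.

*Part 3.* Take $Q\ne0$ with $Q(y,v(y))\equiv0$, by Lemma 2.2. Since $v>0$, we may divide $Q$ by the largest power of its last variable that divides it. Then $q(y)=Q(y,0)$ is a nonzero polynomial. On the ball $\|y-y_0\|\le1$,
$$|q(y)|=|Q(y,0)-Q(y,v(y))|\le C\,v(y).$$
By the claim, every failure with $\|w\|\le t\le t_1$ has either $w\in V_{\mathcal S}$ or $|q(y)|\le C\exp(-t^{-\gamma})$. The first set has volume zero because $k_0<n$. By Lemma 2.3, the second has volume at most $C'\exp(-t^{-\gamma}/d)$. This is at most $\exp(-t^{-\gamma/2})$ for small $t$, which proves the bound with $c=\gamma/2$.

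For Gaussian noise, take $t=\sqrt\sigma$. Then $D=(2\pi\sigma^2)^{-n/2}$ and $\mathbb P(\|w\|>t)\le2^{n/2}e^{-1/(4\sigma)}$. Any $0<c'<\min(1,c/2)$ works. ∎

## Appendix C: Proof of Corollary 1

Each method is a program as in Remark 1, so it suffices to check noiseless recovery.

*Case 1.* The residual lies in the column space of $X$. While it is nonzero, the selected column has nonzero correlation with it, and is therefore independent of the earlier columns. So the least squares steps involve no division by zero. Under the first condition, apply Lemma 1.1. Under the second, Lemma 1.2 gives a $12k_0$-sparse estimate $\hat\beta$ with $X\hat\beta=y_0$. Since $\delta_{13k_0}<1$, we have $\hat\beta=\beta$.

*Case 2.* Bland's rule reaches an optimum after a bounded number of pivots, each on a nonzero entry.

*Case 3.* For $k\le n/2$, form the Hankel matrix $B_k=(y_{i+l-1})_{i,l=1}^k$. Without noise, $B_k=Z_k\operatorname{diag}(\beta_{\mathcal S})Z_k^T$, where $Z_k$ consists of the first $k$ rows of $X_{\mathcal S}$. Thus $k_0$ is the largest $k$ for which $B_k$ is invertible. For this $k$, solve $B_kc=(y_{k+1},\dots,y_{2k})^T$. The coefficients defined by
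$$t^k-\sum_{l=1}^kc_lt^{l-1}=\prod_{j\in\mathcal S}(t-t_j)$$
satisfy this system, so they are its solution. Testing which $t_j$ are roots returns $\mathcal S$. Gaussian elimination performs the linear algebra in polynomially many operations.

*Case 4.* Test $R(\mathcal J)=0$ in order of increasing $|\mathcal J|$. By identifiability, the first success is $\mathcal S$. ∎

## Appendix D: Proof of Theorem 2

If $\operatorname{spark}(X)\le2K$, some null vector of $X$ has between $2$ and $2K$ nonzero entries. Write it as $\beta-\beta'$, with disjoint nonempty supports of size at most $K$. The two signals give the same law of $y$, so their error probabilities sum to at least one. This proves part 1.

Now let $\operatorname{spark}(X)>2K$. The upper bound follows from Theorem 1.2 and Corollary 1.4. For the lower bound, assume $\eta>0$ and fix a rule with floor $E$. Choose $\mathcal T$ of size $K$ with $\mathbb P(z\in V_{\mathcal T})=\eta$.

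The map $x\mapsto X_{\mathcal T}x$ is injective on $\mathbb R^{\mathcal T}$. Define $\mu(G)=\mathbb P(z\in X_{\mathcal T}G)$, a measure of total mass $\eta$ with $\mu(\{0\})=0$. Let $h_{\mathcal J}(x)$ be the probability that the rule returns $\mathcal J$ on input $X_{\mathcal T}x$. For every nonzero $x$ with support $\mathcal J$ and every Borel set $G$,

$$\limsup_{\sigma\to0}\int_G\big(1-h_{\mathcal J}(x+\sigma u)\big)\,d\mu(u)\le E. \tag{5}$$

*Step 1: subspaces that carry noise.* Let $W\subseteq\mathbb R^{\mathcal T}$ be a subspace with $\mu(W)>0$, and let $\mathcal J$ be the union of the supports of its vectors. We show that

$$h_{\mathcal J}\ge1-E/\mu(W)\quad\text{almost everywhere on }W, \tag{6}$$

with respect to Lebesgue measure on $W$.

Almost every $x\in W$ has support $\mathcal J$. For a ball $B\subset W$ and $u\in W$, boundedness of $h_{\mathcal J}$ gives $\int_Bh_{\mathcal J}(x+\sigma u)\,dx\to\int_Bh_{\mathcal J}(x)\,dx$. Integrate (5), with $G=W$, over $B$. Fubini's theorem, dominated convergence and the reverse Fatou lemma yield
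$$\mu(W)\int_B(1-h_{\mathcal J})\,dx\le E\operatorname{vol}(B).$$
Lebesgue differentiation gives (6).

*Step 2: errors on smaller supports.* Let $\emptyset\ne\mathcal I\subset\mathcal T$. Let $G$ be a Borel set disjoint from the coordinate subspace $\mathbb R^{\mathcal I}$. Suppose that $\mu(\mathbb R^{\mathcal I}+\mathbb Ru)\ge\kappa>0$ for every $u\in G$.

Fix $u\in G$ and apply (6) to $W=\mathbb R^{\mathcal I}+\mathbb Ru$. Its set $\mathcal J$ differs from $\mathcal I$, so $1-h_{\mathcal I}\ge h_{\mathcal J}\ge1-E/\kappa$ almost everywhere on $W$. The map $(x,\sigma)\mapsto x+\sigma u$ is a linear isomorphism from $\mathbb R^{\mathcal I}\times\mathbb R$ onto $W$. By Fubini's theorem, for every $\epsilon>0$,
$$\int_{[1,2]^{\mathcal I}}\frac1\epsilon\int_0^\epsilon\int_G\big(1-h_{\mathcal I}(x+\sigma u)\big)\,d\mu(u)\,d\sigma\,dx\ \ge\ \mu(G)\Big(1-\frac E\kappa\Big).$$
By (5) and the reverse Fatou lemma, the upper limit of the left side as $\epsilon\to0$ is at most $E$. Rearranging gives

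$$E\ge\frac{\mu(G)\,\kappa}{\mu(G)+\kappa}. \tag{7}$$

*Step 3: choice of $\mathcal I$.* Put $F(\mathcal I)=\mu(\mathbb R^{\mathcal I})$. Since $K\ge2$ and $\mu(\{0\})=0$, some singleton has $F\le\eta/2$. Enlarge it one index at a time to $\mathcal T$, where $F=\eta$.

If some set $\mathcal I$ in this chain has $F(\mathcal I)\in[\eta/3,2\eta/3]$, take $G=\mathbb R^{\mathcal T}\setminus\mathbb R^{\mathcal I}$ and $\kappa=F(\mathcal I)$. Then (7) gives $E\ge F(\mathcal I)(\eta-F(\mathcal I))/\eta\ge2\eta/9$.

Otherwise, there are consecutive sets $\mathcal I\subset\mathcal I'$ with $F(\mathcal I)<\eta/3$ and $F(\mathcal I')>2\eta/3$. Take $G=\mathbb R^{\mathcal I'}\setminus\mathbb R^{\mathcal I}$, so that $\mu(G)>\eta/3$. Every $u\in G$ has $\mathbb R^{\mathcal I}+\mathbb Ru=\mathbb R^{\mathcal I'}$, so $\kappa=2\eta/3$ is admissible. Again (7) gives $E\ge2\eta/9$. ∎

## Appendix E: Proof of Theorem 3

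*Part 1.* Fix $z\notin V_{\mathcal S}$. For small $\sigma$, we have $a(\sigma z)\le b/3$. The interval $[b/3,2b/3)$ contains a power of two, and $R(\mathcal S)>0$. Hence $\mathcal S\in\mathcal L$ by Lemma 3.1.

If $y_0\notin V_{\mathcal J}$, then $R(\mathcal J)$ has a positive limit. If $y_0\in V_{\mathcal J}$, then $R(\mathcal J)=c_{\mathcal J}\sigma^2$, and $\mathcal J$ is retained only if $c_{\mathcal J}>0$. So $\rho/\sigma^2$ stays between two positive constants. Identifiability gives $y_0\ne0$, and therefore $\lambda=\log\log(1/\sigma)+O(1)$.

A set with $y_0\notin V_{\mathcal J}$ eventually loses to $\mathcal S$ in (3), because $n\log(R(\mathcal J)/R(\mathcal S))=2n\log(1/\sigma)+O(1)$ exceeds $\lambda k_0$. A retained set $\mathcal J\ne\mathcal S$ with $y_0\in V_{\mathcal J}$ has $|\mathcal J|>k_0$ and a constant ratio $R(\mathcal J)/R(\mathcal S)$. It loses because $\lambda\to\infty$. There are finitely many sets, so TS eventually returns $\mathcal S$. The probability bound follows as in Appendix B.

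*Part 2.* Put $\lambda_0=32\log(2p)$ and $\Delta^2=(1-\delta_{3k_0})\beta_{\min}^2$. We use three events.

**Event $\mathcal E_1$.** For every $\mathcal U\supset\mathcal S$ with $1\le j=|\mathcal U\setminus\mathcal S|\le k_{\max}$,
$$R(\mathcal U)>R(\mathcal S)e^{-\lambda_0j/(2n)}.$$

Let $d=n-\dim V_{\mathcal U}\ge n/2$ and $l=\dim V_{\mathcal U}-\dim V_{\mathcal S}\le j$. The ratio $Y=R(\mathcal U)/R(\mathcal S)$ has the $\mathrm{Beta}(d/2,l/2)$ law, and equals one if $l=0$. With $\psi(x)=\Gamma(x+\frac12)/\Gamma(x)$ and $x_i=(d+i)/2$,
$$\mathbb E\,Y^{-n/8}=\prod_{i=0}^{l-1}\frac{\psi(x_i)}{\psi(x_i-n/8)}\le2^j.$$
Here we used $\sqrt{x/2}\le\psi(x)\le\sqrt x$ for $x\ge1/2$ [17], and $x_i-n/8\ge x_i/2\ge1/2$.

Markov's inequality bounds the failure probability for $\mathcal U$ by $2^je^{-\lambda_0j/16}=(2p^2)^{-j}$. There are at most $p^j$ such sets. Hence $\mathbb P(\mathcal E_1^c)\le\sum_{j\ge1}(2p)^{-j}\le1/p$.

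**Event $\mathcal E_2$.** For a set $\mathcal J$, write $m=|\mathcal S\setminus\mathcal J|$ and $j=|\mathcal J\setminus\mathcal S|$. If $j<2m$, then $|\mathcal S\cup\mathcal J|<3k_0$, so $\|(I-P_{\mathcal J})y_0\|\ge\sqrt m\,\Delta$. Let $u_{\mathcal J}$ be the unit vector along $(I-P_{\mathcal J})y_0$. The event $\mathcal E_2$ is that $|u_{\mathcal J}^Tw|\le\sqrt m\,\Delta/2$ for all such $\mathcal J$.

For each $m$ there are at most $p^{3m}$ such sets. By (4), each fails with probability at most $e^{-m\Delta^2/(8\sigma^2)}\le(2p)^{-4m}$. Hence $\mathbb P(\mathcal E_2^c)\le1/p$.

**Event $\mathcal E_3$.** Both $\|w\|^2\le4n\sigma^2$ and $R(\mathcal S)\ge n\sigma^2/8$.

The Chernoff bound for the tail of $\chi_d^2$ beyond $xd$ is $(xe^{1-x})^{d/2}$. Apply it with $x=4$ and $d=n$, and with $x=1/6$ and $d=n-\dim V_{\mathcal S}\ge3n/4$. This gives $\mathbb P(\mathcal E_3^c)\le2e^{-n/3}$.

Now assume that all three events hold and that $\mathcal S\in\mathcal L$. Every $\mathcal J\in\mathcal L$ has
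$$R(\mathcal J)\ge R(\mathcal S\cup\mathcal J)\ge R(\mathcal S)e^{-\lambda_0/8}\ge(2p)^{-4}n\sigma^2/8.$$
Also $\|y\|^2\le n\sigma^2(2\,SNR+8)$. So $\|y\|^2/\rho\le64(2p)^4(1+SNR)$. Since $1+\log64+4\log(2p)\le(2p)^2$, we obtain $\lambda_0\le\lambda\le\Lambda$.

Take $\mathcal J\in\mathcal L$ with $\mathcal J\ne\mathcal S$, and put $\mathcal U=\mathcal S\cup\mathcal J$. By (3), it suffices to prove

$$R(\mathcal J)>R(\mathcal S)e^{\lambda(m-j)/n}. \tag{8}$$

If $j\ge2m$, then $j\ge1$ and $m-j\le-j/2$. So (8) follows from $R(\mathcal J)\ge R(\mathcal U)$ and $\mathcal E_1$.

If $j<2m$, then $u_{\mathcal J}\in V_{\mathcal U}\cap V_{\mathcal J}^\perp$. The events $\mathcal E_1$ and $\mathcal E_2$ give
$$R(\mathcal J)\ge R(\mathcal U)+(u_{\mathcal J}^Ty)^2\ge R(\mathcal S)e^{-\lambda j/n}+m\Delta^2/4.$$
Using $R(\mathcal S)\le4n\sigma^2$, the inequality $e^x-1<xe^x$ for $x>0$, and (4), we get
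$$R(\mathcal S)e^{-\lambda j/n}\big(e^{\lambda m/n}-1\big)<4\sigma^2m\Lambda e^{\Lambda k_0/n}\le m\Delta^2/4.$$
The last two displays imply (8). A union bound gives the stated bound on $PE$. Finally, $R(\mathcal S)>0$ almost surely, so $A_{2^i}(y)=\mathcal S$ implies $\mathcal S\in\mathcal L$ almost surely. ∎
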